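\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bm}[1]{\boldsymbol{#1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\,\mathrm{d}}

\title{Detecting dependence in high-dimensional FGM\\ and symmetric-kernel Sarmanov copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $d$-variate Farlie--Gumbel--Morgenstern (FGM) copula has $2^d-d-1$ parameters, and it can be far from independence although all its low-dimensional margins are independent. We determine how many observations are needed to detect such dependence. For fixed $\eps\in(0,1)$ and $d\to\infty$, the minimax sample size for testing independence against all FGM copulas at total variation distance at least $\eps$ is
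$$\bigl(6/\sqrt{10e}\bigr)^d\exp\bigl\{\tfrac12\sqrt d\,\Phi^{-1}(1-\eps)\bigr\},\qquad 6/\sqrt{10e}\approx1.151,$$
up to a factor $d^4$. An explicit U-statistic attains this bound. With unknown continuous margins, a randomized rank test attains it up to a factor $d^7$. More generally, we consider Sarmanov copulas with a common kernel that is symmetric about $1/2$ and is not the checkerboard kernel. For every such kernel we prove a lower bound with exponent $\MI-\frac12\log(1+s^2)$, where $\MI$ is the mutual information and $s$ the squared maximal correlation between a coordinate and its latent Bernoulli index. This bound is attained under three explicit conditions, which the FGM kernel satisfies. It is not attained when $s\le1/200$.
\end{abstract}

\noindent\textbf{Keywords}: Sarmanov copulas, Farlie--Gumbel--Morgenstern copulas, High-dimensional copulas, Tests of independence, Minimax sample size, Stochastic representation

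\section{Introduction}

A copula family is useful to a statistician only if data can tell its members apart. The most basic task of this kind is to decide whether there is any dependence at all. In low dimensions the task is routine. In high dimensions, dependence may be carried entirely by interactions among many variables, and the required sample size can grow exponentially. The base of that exponential then measures the statistical cost of the family.

The classical family with interactions of every order is the Farlie--Gumbel--Morgenstern (FGM) family. Writing $[d]=\{1,\dots,d\}$, its densities are
\begin{equation}\label{eq:density}
c(\bm u)=1+\sum_{S\subseteq[d],\,|S|\ge2}\theta_S\prod_{m\in S}\phi(u_m),\qquad\bm u\in[0,1]^d,
\end{equation}
with $\phi(u)=1-2u$. Other choices of $\phi$ give Sarmanov copulas \cite{sarmanov}. In \cite{bcm}, the authors identify the admissible FGM parameters with the mixed moments of a latent Bernoulli vector. In \cite{bw}, the author extends this representation to bivariate Sarmanov copulas and uses it to construct them in every dimension. The first direction for further work named there is to use the latent vector for estimation and testing. We take up the testing question: how large must a sample be to distinguish independence from every copula \eqref{eq:density} at total variation distance at least $\eps$ from it?

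The existing theory of independence tests addresses other regimes. The authors of \cite{gqr} compute local efficiencies in fixed dimension, including against one-parameter FGM alternatives. Minimax rates for two random elements under smoothness assumptions are obtained in \cite{bks}. In growing dimension, the tests of \cite{hcl} target pairwise dependence, and those of \cite{bp} target interactions of bounded order. However, an FGM copula can be nearly singular with respect to independence while all its margins of dimension at most $d/60$ are independent (Remark \ref{rem:loworder}).

Two benchmarks are available. Testing uniformity on $2^d$ points requires a sample of order $2^{d/2}\approx1.414^d$ \cite{paninski}. The second benchmark comes from regarding the latent vector as the input of a noisy channel. By the theory of channel resolvability \cite{hv,hayashi,wh}, every output law can be approximated with about $e^{d\MI}$ input vectors, where $\MI$ is the capacity of the channel. A standard argument then gives a test with about that many observations, which for FGM copulas is $(2/\sqrt e)^d\approx1.213^d$.

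Our main result is that the FGM threshold is exponentially smaller than both benchmarks. Its base is $6/\sqrt{10e}\approx1.151$, and we locate it up to a polynomial factor, including its dependence on $\eps$. We are not aware of an earlier determination of this exponent. The lower bound extends to all symmetric kernels other than the checkerboard kernel, and the matching upper bound holds under three explicit conditions. Some condition is necessary: for weak kernels, we construct alternatives that are exponentially harder to detect than the same formula predicts.

The central step is an inequality that bounds total variation by a weighted sum of the $\theta_S^2$, with the best possible exponential constant. Its proof borrows two ideas. Truncating the likelihood before applying the Cauchy--Schwarz inequality is standard in resolvability \cite{hayashi}. Our comparison of interaction orders adapts the Elias--Bassalygo argument \cite{bassalygo}, written in terms of Delsarte's positivity \cite{delsarte}; see \cite{abl} for related estimates. The closest work we know is \cite{ddrt}, where truncation and linear programming bounds are used to decide when a noisy linear code is nearly uniform. Here the latent law is arbitrary, and the bound must involve a quantity that can be estimated at the optimal sample size.

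Section \ref{sec:main} introduces the model and states the thresholds. Section \ref{sec:tv} proves the total variation inequality, and Section \ref{sec:ranks} treats unknown margins. Section \ref{sec:conclusion} describes what remains open. Appendix \ref{sec:proofs} contains the analysis of the test and the lower bounds.

\section{Sarmanov copulas and the detection threshold}\label{sec:main}

\subsection{Sarmanov copulas with a symmetric kernel}\label{ss:model}

Let $g$ be absolutely continuous on $[0,1]$, with $g(0)=g(1)=0$ and $g(1-u)=g(u)$. Assume that $\phi=g'$ is bounded and normalized so that $\|\phi\|_\infty=1$. Then $\phi(1-u)=-\phi(u)$ almost everywhere. Integrals and norms refer to Lebesgue measure unless stated otherwise, and logarithms are natural.

For $\bm z\in\{-1,1\}^d$ and $S\subseteq[d]$, write
$$z_S=\prod_{m\in S}z_m,\qquad\phi_S(\bm u)=\prod_{m\in S}\phi(u_m),\qquad L_{\bm z}(\bm u)=\prod_{m=1}^d\bigl(1+z_m\phi(u_m)\bigr).$$
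Let $\bm I$ be any Bernoulli vector with $\p(I_m=1)=1/2$, and put $\bm Z=2\bm I-\bm1$. Given $\bm Z$, let $\bm U$ have density $L_{\bm Z}$. This is the construction of \cite[Section 3]{bw} for the kernel $g$. The vector $\bm U$ has uniform margins, and its density $c=\E L_{\bm Z}$ is \eqref{eq:density} with $\theta_S=\E Z_S$. We denote the resulting class of copulas by $\mathcal C_d$. For $g(u)=u(1-u)$, it is the entire FGM family \cite{bcm}.

Three constants of the kernel determine our bounds:
$$s=\int\phi^2,\qquad\MI=\int(1+\phi)\log(1+\phi),\qquad V=\int(1+\phi)\log^2(1+\phi)-\MI^2.$$
Here $\sqrt s$ is the maximal correlation and $\MI$ the mutual information between $I_m$ and $U_m$. By symmetry, $\MI=\sum_{k\ge1}\{2k(2k-1)\}^{-1}\int\phi^{2k}$, so
\begin{equation}\label{eq:Ibounds}
s/2\le\MI\le s\log2.
\end{equation}
We assume throughout that $s<1$, which is equivalent to $V>0$. This excludes only the checkerboard kernel $\min(u,1-u)$ and the kernels obtained by rearranging its slopes $\pm1$. We regard these as one kernel, since for each of them $\bm U$ reveals $\bm I$ exactly.

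Fix $\eps\in(0,1)$. Let $\Pi$ be the independence copula, let $\TV(C,\Pi)=\frac12\|c-1\|_1$, and set
$$\mathcal C_d(\eps)=\{C\in\mathcal C_d:\TV(C,\Pi)\ge\eps\}.$$
We observe independent vectors $\bm U_1,\dots,\bm U_n$ with distribution $C$. The \emph{risk} of a possibly randomized test is
$$\p_\Pi(\text{reject})+\sup_{C\in\mathcal C_d(\eps)}\p_C(\text{accept}),$$
and $\mathcal R_{n,d}$ is the infimum of the risk over all tests. Ignoring the data gives risk one. All limits are taken as $d\to\infty$, with $g$ and $\eps$ fixed and $n$ depending on $d$.

With $\Phi$ the standard normal cdf, define
$$M_d=\exp\bigl\{d\MI+\sqrt{dV}\,\Phi^{-1}(1-\eps)\bigr\},\qquad N_d=(1+s^2)^{-d/2}M_d.$$
The number $M_d$ is an approximate quantile of the likelihood. Indeed, let
$$\psi_d(M)=\int L_{\bm z}\mathbf 1\{L_{\bm z}>M\},$$
which does not depend on $\bm z$. Under the density $L_{\bm z}$, the variable $\log L_{\bm z}$ is a sum of $d$ i.i.d.\ terms with mean $\MI$, variance $V$ and finite third moment. The Berry--Esseen theorem gives $\psi_d(M)=1-\Phi\{(\log M-d\MI)/\sqrt{dV}\}+O(d^{-1/2})$, uniformly in $M$. Multiplying or dividing $M_d$ by $d$ changes the normal term by an amount of order $d^{-1/2}\log d$. Hence, for large $d$,
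\begin{equation}\label{eq:BE}
\psi_d(dM_d)\le\eps-d^{-1/2},\qquad\psi_d(M_d/d)\ge\eps+d^{-1/2}.
\end{equation}

\subsection{Main result: the sample size needed to detect dependence}

Consider the test
\begin{equation}\label{eq:test}
T_n=\binom n2^{-1}\sum_{i<j}\left\{\prod_{m=1}^d\bigl(1+\phi(U_{im})\phi(U_{jm})\bigr)-1\right\},\qquad\text{reject if }T_n>\frac{2\sqrt d\,(1+s^2)^{d/2}}{n}.
\end{equation}
This is a kernel statistic of the type studied in \cite{gretton}, built from the bivariate Sarmanov density with $\theta_{12}=1$. It takes $O(n^2d)$ operations and does not involve $\eps$. Since $\E\phi_S(\bm U)=s^{|S|}\theta_S$, its mean is
$$\Delta=\sum_{S\ne\emptyset}s^{2|S|}\theta_S^2.$$

To state the conditions under which this test is optimal, let $h(x)=-x\log x-(1-x)\log(1-x)$. Define $\beta$ and $\alpha\in(0,1/2)$ by
$$\beta=\frac{s^2}{1+s^2}=2\alpha(1-\alpha),$$
and put
$$B(y)=\int(1+\phi)^{1/2+\ii y}(1-\phi)^{1/2-\ii y},\qquad y\in\mathbb R.$$
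The function $B$ is real by symmetry, and $|B(y)|\le B(0)$. The conditions are:
\begin{enumerate}[label=(K\arabic*)]
\item $s\le1/3$, and $0\le B(y)\le1-2\beta$ for all $y\in\mathbb R$;
\item $\MI<h(\alpha)$;
\item $\MI>\log\{(1+s)/(1+s^2)\}$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $g$ be a symmetric kernel as in Section \ref{ss:model}, with $s<1$, and fix $\eps\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item If $n\le d^{-4}N_d$, then $\mathcal R_{n,d}\to1$.
\item If (K1)--(K3) hold and $n\ge d^4N_d$, then the risk of the test \eqref{eq:test} tends to zero.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{sec:proofs}. The value of $N_d$ has the following informal explanation. A latent law spread over $M_d$ random points gives a copula at distance about $\eps$ from $\Pi$. About $n^2/M_d$ pairs of observations share a latent vector, and each contributes $(1+s^2)^d$ on average to the sum in \eqref{eq:test}. Under independence, the standard deviation of that sum is of order $n(1+s^2)^{d/2}$. The two quantities balance at $n=N_d$. Under (K1)--(K3), the theorem says that no test is substantially better and no latent law is substantially worse.

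\begin{example}[FGM]\label{ex:fgm}
For $\phi(u)=1-2u$, we have $s=1/3$, $\MI=\log2-1/2$, $V=1/4$, $\beta=1/10$ and $\alpha=1/2-1/\sqrt5$. Euler's beta integral gives
$$B(y)=2\int_0^1(1-u)^{1/2+\ii y}u^{1/2-\ii y}\d u=|\Gamma(3/2+\ii y)|^2\in(0,\pi/4].$$
Thus (K1) holds because $\pi/4<4/5$. Conditions (K2) and (K3) hold because
$$\log(6/5)=0.1823\ldots<\MI=0.1931\ldots<h(\alpha)=0.2066\ldots.$$
\end{example}

\begin{corollary}\label{cor:fgm}
For the FGM family, both parts of Theorem \ref{thm:main} hold with
$$N_d=\left(\frac6{\sqrt{10e}}\right)^d\exp\left\{\frac{\sqrt d}2\,\Phi^{-1}(1-\eps)\right\}.$$
In particular, suppose that $\log n=d\log(6/\sqrt{10e})+t\sqrt d/2+o(\sqrt d)$. Then $\mathcal R_{n,d}\to0$ if $\eps>1-\Phi(t)$, and $\mathcal R_{n,d}\to1$ if $\eps<1-\Phi(t)$.
\end{corollary}

\begin{example}[Beta kernels]\label{ex:beta}
Let $\phi=1-2F_a^{-1}$, where $F_a$ is the $\mathrm{Beta}(a,a)$ cdf. Then $s=1/(2a+1)$ and
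$$B(y)=\frac{|\Gamma(a+1/2+\ii y)|^2}{a\Gamma(a)^2}>0.$$
The case $a=1$ is Example \ref{ex:fgm}. The three numerical comparisons made there are strict, and $s$, $\MI$ and $B(0)$ are continuous in $a$. Hence (K1)--(K3) hold for $a\in[1,a_0)$, for some $a_0>1$.
\end{example}

\subsection{Other symmetric kernels}

The next theorem, also proved in Appendix \ref{sec:proofs}, does not use (K1)--(K3). Part (i) is the resolvability benchmark of the introduction. Part (ii) shows that Theorem \ref{thm:main}(ii) cannot hold for all kernels, even with a different test.

\begin{theorem}\label{thm:other}
Let $g$ be a symmetric kernel with $s<1$, and fix $\eps\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item If $n\ge d^5M_d$, then $\mathcal R_{n,d}\to0$.
\item If $s\le1/200$ and $n\le\exp\{d(\MI-4s^2/9)\}$, then $\mathcal R_{n,d}\to1$.
\end{enumerate}
\end{theorem}

The exponential growth rate of the sample size therefore always lies between $\MI-\frac12\log(1+s^2)$ and $\MI$. For $s\le1/200$ it exceeds the lower value, because $4s^2/9<\frac12\log(1+s^2)$. In Example \ref{ex:beta}, the lower value is exact for $a\in[1,a_0)$ and is too small for $a\ge100$.

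\section{From mixed moments to total variation}\label{sec:tv}

This section shows that $\Delta$ cannot be too small when $C$ is far from independence. A \emph{$p$-random set} contains each element of $[d]$ independently with probability $p$. Define
$$D(p)=\sum_{S\ne\emptyset}p^{|S|}(1-p)^{d-|S|}\theta_S^2.$$
Then
\begin{equation}\label{eq:Dt}
\sum_{S\ne\emptyset}t^{|S|}\theta_S^2=(1+t)^dD\Bigl(\frac t{1+t}\Bigr),\qquad\text{and in particular}\qquad\Delta=(1+s^2)^dD(\beta).
\end{equation}

\subsection{Comparing interaction orders}

The weights in $D(\beta)$ concentrate on interactions of order about $\beta d$. For arbitrary coefficients, $D(\beta)$ would say little about higher orders. It controls them here because the $\theta_S$ are moments of a probability distribution. Put
$$m_d=\alpha d-2\sqrt{\alpha d},\qquad r_d=\alpha^{m_d}(1-\alpha)^{d-m_d}=\exp\{-dh(\alpha)+O(\sqrt d)\}.$$

\begin{lemma}\label{lem:compare}
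If $s\le1/3$ and $d\ge2$, then every $C\in\mathcal C_d$ satisfies
$$D(p)\le4d\{D(\beta)+r_d\},\qquad\beta\le p\le1/2.$$
\end{lemma}

\begin{proof}
Let $a_k$ be the average of $\theta_S^2$ over the sets of size $k$. We first bound $a_k$ for $\beta d\le k\le(1-\beta)d$.

Let $S_1,S_2$ be independent $\alpha$-random sets, so that $S_1\triangle S_2$ is $\beta$-random. Let $S_3$ be an independent $t$-random set, where $t\in[0,1]$ solves $\beta(1-t)+(1-\beta)t=k/d$. Then $R=S_1\triangle S_2\triangle S_3$ is $(k/d)$-random. Let $\mathcal E=\{|S_1|\ge m_d,\ |S_2|\ge m_d\}$.

Let $\bm W$ be the componentwise product of two independent copies of $\bm Z$, independent of these sets, so that $\theta_S^2=\E W_S$. Put $\kappa(\bm w)=\E[w_{S_1}\mathbf 1\{|S_1|\ge m_d\}]$. Since $W_{S_3}\le1$,
\begin{equation}\label{eq:positivity}
\E[\theta_R^2\mathbf 1_{\mathcal E}]=\E[\kappa(\bm W)^2W_{S_3}]\le\E[\kappa(\bm W)^2]=\E[\theta_{S_1\triangle S_2}^2\mathbf 1_{\mathcal E}]\le D(\beta)+r_d.
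\end{equation}
In the last step, $r_d$ bounds $\p(\{S_1=S_2\}\cap\mathcal E)$, because an $\alpha$-random set equals any given set of size at least $m_d$ with probability at most $r_d$.

Now condition on $R=S$, where $|S|=k$. The indicators $\mathbf 1\{m\in S_1\}$ remain independent. Their means take one value $q_1$ on $S$ and one value $q_0$ off $S$, with $(k/d)q_1+(1-k/d)q_0=\alpha$. So $|S_1|$ has conditional mean $\alpha d$ and conditional variance at most $\alpha d$, and the same holds for $|S_2|$. Chebyshev's inequality gives $\p(\mathcal E\mid R=S)\ge1/2$. Also $\p(|R|=k)\ge1/(d+1)$, since $k$ is a mode of $|R|$. Therefore \eqref{eq:positivity} yields
$$a_k\le2(d+1)\{D(\beta)+r_d\}.$$

Finally, split $D(p)$ according to $k=|S|$. The terms with $k<\beta d$ sum to at most $D(\beta)$, since $p^k(1-p)^{d-k}$ decreases for $p\ge k/d$. The terms with $\beta d\le k\le(1-\beta)d$ sum to at most $2(d+1)\{D(\beta)+r_d\}$. The remaining terms have $k>0.9d$, so by Hoeffding's inequality they sum to at most $e^{-0.32d}$. This is at most $r_d$, because $r_d\ge e^{-dh(\alpha)}$ and $h(\alpha)<0.21$ for $s\le1/3$. The result follows from $2d+3\le4d$.
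\end{proof}

\subsection{A total variation inequality}

\begin{theorem}\label{thm:tv}
Assume (K1). For every $d\ge2$, $M>0$ and $C\in\mathcal C_d$,
$$\TV(C,\Pi)\le\psi_d(M)+\sqrt{dM\{D(\beta)+r_d\}}.$$
\end{theorem}

\begin{proof}
Put $\tilde c=\E\min(L_{\bm Z},M)$ and $\tilde c_0=2^{-d}\sum_{\bm z}\min(L_{\bm z},M)$. Since $2^{-d}\sum_{\bm z}L_{\bm z}=1$, both $\|c-\tilde c\|_1$ and $\|1-\tilde c_0\|_1$ are at most $\psi_d(M)$. Hence
\begin{equation}\label{eq:truncate}
\TV(C,\Pi)\le\psi_d(M)+\tfrac12\|\tilde c-\tilde c_0\|_2.
\end{equation}

We next write the truncated likelihood as a mixture of products. Let $Y$ be a Cauchy variable with $\E e^{\ii tY}=e^{-|t|/2}$. With the convention $0^{1/2+\ii y}=0$,
$$\min(x,M)=\E\bigl[x^{1/2+\ii Y}M^{1/2-\ii Y}\bigr],\qquad x\ge0.$$
Minkowski's inequality gives $\|\tilde c-\tilde c_0\|_2\le\sqrt M\sup_y\|G_y\|_2$, where
$$G_y=\E L_{\bm Z}^{1/2+\ii y}-2^{-d}\sum_{\bm z}L_{\bm z}^{1/2+\ii y}.$$

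Let $f_y^\pm=\frac12\{(1+\phi)^{1/2+\ii y}\pm(1-\phi)^{1/2+\ii y}\}$, so that $(1+z\phi)^{1/2+\ii y}=f_y^++zf_y^-$ for $z=\pm1$. Then
$$G_y(\bm u)=\sum_{S\ne\emptyset}\theta_S\prod_{m\in S}f_y^-(u_m)\prod_{m\notin S}f_y^+(u_m).$$
Under $u\mapsto1-u$, the function $f_y^+$ is even and $f_y^-$ is odd. The terms of this sum are therefore orthogonal. Moreover, $\|f_y^\pm\|_2^2=\{1\pm B(y)\}/2$. Thus $\|G_y\|_2^2=D(p)$ with $p=\{1-B(y)\}/2$, and $p\in[\beta,1/2]$ by (K1). Lemma \ref{lem:compare} and \eqref{eq:truncate} complete the proof.
\end{proof}

The inequality determines, up to polynomial factors, the smallest value of $\Delta$ at a given distance from independence.

\begin{corollary}\label{cor:delta}
Assume (K1) and (K2). For all large $d$,
$$r_d\le\frac1{2d^3M_d}\le\inf_{C\in\mathcal C_d(\eps)}D(\beta)\le\frac{2d^2}{M_d}.$$
For FGM copulas, the infimum of $\Delta$ over $\mathcal C_d(\eps)$ is therefore $(5\sqrt e/9)^{d+O(\sqrt d)}$.
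\end{corollary}

\begin{proof}
The first inequality follows from (K2). Theorem \ref{thm:tv} with $M=dM_d$, together with \eqref{eq:BE}, gives $D(\beta)+r_d\ge1/(d^3M_d)$ on $\mathcal C_d(\eps)$. This proves the second inequality.

For the third, use the random construction of Lemma \ref{lem:lower}(a) in the appendix, with $k_0=1$ and $M=\lfloor M_d/d^2\rfloor$. Its coefficients satisfy $\E\theta_S^2\le1/M$ for $S\ne\emptyset$, so $\E D(\beta)\le1/M$. It gives a member of $\mathcal C_d(\eps)$ with probability tending to one. Hence some member has $D(\beta)\le(1+o(1))/M$.
\end{proof}

\section{Unknown margins}\label{sec:ranks}

Suppose now that the observations have an FGM copula $C$ and unknown continuous margins. Theorem \ref{thm:main}(i) still applies. For the upper bound, we use the randomization device of \cite{bd}. For each coordinate, draw $n$ new independent uniform variables and arrange them in the same order as the data. The resulting rows $\tilde{\bm U}_1,\dots,\tilde{\bm U}_n$ depend on the data only through the ranks. When $C=\Pi$, they are exactly a sample from $\Pi$. In general, their law is close to that of a sample from $C$, in the following sense.

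\begin{proposition}\label{prop:ranks}
Let $C$ be a $d$-variate FGM copula. Let $P$ be the law of a sample of size $n$ from $C$, and let $\tilde P$ be the law of $(\tilde{\bm U}_1,\dots,\tilde{\bm U}_n)$. Then the Kullback--Leibler divergence satisfies $\KL(\tilde P\|P)\le d$.
\end{proposition}

\begin{proof}
We may take the data to be $\bm U_1,\dots,\bm U_n$, with latent vectors $\bm Z_1,\dots,\bm Z_n$. Let $Q$ be the uniform law on $[0,1]^{nd}$. Under both $Q$ and $\tilde P$, the order statistics are independent of the ranks and have the same law. The ranks have the same law under $\tilde P$ as under $P$. Hence $\KL(\tilde P\|Q)$ is the divergence between the laws of the ranks under $P$ and $Q$, which is at most $\KL(P\|Q)$. It follows that
$$\KL(\tilde P\|P)=\KL(\tilde P\|Q)-n\E\log c(\tilde{\bm U}_1)\le n\E\log\frac{c(\bm U_1)}{c(\tilde{\bm U}_1)}.$$
For $\bm u,\bm v\in(0,1)^d$, Bayes' rule gives $c(\bm v)/c(\bm u)=\E[L_{\bm Z_1}(\bm v)/L_{\bm Z_1}(\bm u)\mid\bm U_1=\bm u]$. Given $\bm U_1$, the vectors $\bm Z_1$ and $\tilde{\bm U}_1$ are independent. By Jensen's inequality,
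$$\KL(\tilde P\|P)\le n\sum_{m=1}^d\E\log\frac{1+Z_{1m}\phi(U_{1m})}{1+Z_{1m}\phi(\tilde U_{1m})}.$$

By symmetry, each term may be computed given $Z_{1m}=-1$. Then $U_{1m}$ has density $2u$, and the other entries of column $m$ are independent uniform variables. The rank of $U_{1m}$ equals $r$ with probability $2r/\{n(n+1)\}$. Mixing the $\mathrm{Beta}(r,n+1-r)$ densities with these weights shows that $\tilde U_{1m}$ has density $2\{1+(n-1)u\}/(n+1)$. Each term therefore equals
$$\int_0^1\frac{4u-2}{n+1}\log(2u)\d u=\frac1{n+1},$$
which proves the claim.
\end{proof}

\begin{corollary}\label{cor:ranks}
In the FGM family with unknown continuous margins, let $n\ge d^7N_d$. Apply the test \eqref{eq:test} to the first $n_1=\lfloor n/d^2\rfloor$ rows $\tilde{\bm U}_i$. The risk of this rank test tends to zero, uniformly over the margins.
\end{corollary}

\begin{proof}
The rows are exchangeable and contain $d^2$ disjoint blocks of size $n_1$. Divergence from a product measure is superadditive over blocks, so the first block has divergence at most $1/d$ from a sample from $C$. By Pinsker's inequality, their total variation distance is at most $(2d)^{-1/2}$. Since $n_1\ge d^4N_d$ for large $d$, Corollary \ref{cor:fgm} applies.
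\end{proof}

\section{Conclusion}\label{sec:conclusion}

Detecting a fixed amount of dependence in the full FGM family takes about $1.151^d$ observations, whether or not the margins are known. Both sides of this result use the Bernoulli representation. It supplies the hardest alternatives. It also supplies the positivity in \eqref{eq:positivity}, which lets interactions of order at most about $d/10$ control all the others.

The thresholds are asymptotic. We have not optimized the polynomial factors, and the dimension beyond which our estimates apply is large. The exact exponent remains open for symmetric kernels outside (K1)--(K3), and asymmetric kernels such as those of Huang and Kotz are not treated here. The beta kernels give a concrete next question: for which values of $a$ is the exponent equal to $\MI-\frac12\log(1+s^2)$?

\appendix

\section{Omitted proofs}\label{sec:proofs}

Throughout the appendix, $q=(1+s^2)^{d/2}$, so that $N_d=M_d/q$ and $\Delta=q^2D(\beta)$.

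\subsection{Upper bounds}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Under $\Pi$, the summands in \eqref{eq:test} are centred and uncorrelated, with variance $q^2-1$. So $\Var T_n\le4q^2/n^2$, and Chebyshev's inequality bounds the probability of rejection by $1/d$.

Now let $C\in\mathcal C_d(\eps)$ with $d$ large. Write
$$D=D(\beta),\qquad\omega=\frac{1+s}{1+s^2},\qquad x=\frac{n\Delta}q=nqD,\qquad v=\frac{1+8d\omega^dD}{x^2}.$$
Since $nq\ge d^4M_d$, Corollary \ref{cor:delta} gives $x\ge d/2$, and we also have $D\le x/(d^4M_d)$. By (K3),
$$v\le\frac4{d^2}+\frac{16\,\omega^d}{d^4M_d}\to0,$$
uniformly in $C$. Corollary \ref{cor:delta} also gives $D\ge r_d$. Lemma \ref{lem:compare} and \eqref{eq:Dt} then yield
\begin{equation}\label{eq:weights}
\sum_{S\ne\emptyset}t^{|S|}\theta_S^2\le8d(1+t)^dD,\qquad s^2\le t\le1.
\end{equation}

The variance formula for U-statistics \cite{hoeffding} gives $\Var T_n\le4v_1/n+4v_2/n^2$, where
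$$v_1=\int cG^2,\qquad G=\sum_{S\ne\emptyset}s^{|S|}\theta_S\phi_S,\qquad v_2=\E\prod_{m=1}^d\bigl(1+\phi(U_{1m})\phi(U_{2m})\bigr)^2.$$
Given the latent vectors, the factors in $v_2$ are independent, with means $(1+s^2)(1+2\beta Z_{1m}Z_{2m})$. Since $s\le1/3$, we have $1+2\beta\le\omega$. Thus \eqref{eq:weights} with $t=2\beta$ gives
$$v_2\le q^2(1+8d\omega^dD)=v(n\Delta)^2.$$

For $v_1$, we use the following form of Bonami's inequality \cite{bonami}: for real $b_S$,
$$\Bigl\|\sum_Sb_S\phi_S\Bigr\|_4^2\le\sum_Sb_S^2.$$
To verify it, write the sum as $F_0+\phi(u_d)F_1$, where $F_0$ and $F_1$ do not depend on $u_d$. The odd moments of $\phi$ vanish, $6s\le2$ and $\int\phi^4\le1$. So the integral of the fourth power is at most $\int(F_0^4+2F_0^2F_1^2+F_1^4)\le(\|F_0\|_4^2+\|F_1\|_4^2)^2$, and induction on $d$ applies.

In particular, $\|G\|_4^2\le\Delta$. By \eqref{eq:weights} with $t=s$, we also have $\|c\|_2^2\le1+8d(1+s)^dD\le v(n\Delta)^2$. Hence $v_1\le\|c\|_2\|G\|_4^2\le\sqrt v\,n\Delta^2$.

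We conclude that $\Var T_n\le4(\sqrt v+v)\Delta^2$. The rejection threshold equals $2\sqrt d\,\Delta/x$, which is at most $\Delta/2$ for large $d$. The probability of acceptance is therefore at most $16(\sqrt v+v)$, which tends to zero uniformly in $C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:other}(i)]
We use the sampling argument of \cite{hv,hayashi}. Let $M=dM_d$ and $M'=\lceil16dM\rceil$. Let $\mathcal A$ consist of the sets $\{\hat c>1\}$, where $\hat c$ is an average of $M'$ functions $\min(L_{\bm z},M)$, with repetitions allowed. Then $|\mathcal A|\le2^{dM'}$.

Let $C\in\mathcal C_d(\eps)$ and $\tilde c=\E\min(L_{\bm Z},M)\le c$. By \eqref{eq:BE}, $\int(\tilde c-1)_+\ge d^{-1/2}$. Since $\int\min(L_{\bm z},M)^2\le M$, sampling $M'$ independent copies of $\bm Z$ shows that some $\hat c$ satisfies $\|\hat c-\tilde c\|_2^2\le M/M'\le1/(16d)$. For $A=\{\hat c>1\}$, we obtain
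$$\int_A(c-1)\ge\int(\tilde c-1)_+-2\|\hat c-\tilde c\|_1\ge\frac1{2\sqrt d}.$$
Reject if the empirical frequency of some $A\in\mathcal A$ exceeds its volume by more than $1/(4\sqrt d)$. By Hoeffding's inequality, the risk is at most $(2^{dM'}+1)e^{-n/(8d)}$. This tends to zero when $n\ge d^5M_d$.
\end{proof}

\subsection{Lower bounds}

We follow the usual strategy of Poissonizing the sample and mixing over alternatives; see \cite{paninski} for a mixture bound in the noiseless case. The alternatives have latent laws that are concentrated on $M$ random points and corrected so that their low-order moments vanish.

Let $k_0\in[d]$ depend on $d$, and set
$$\mathcal S=\{S\subseteq[d]:1\le|S|\le k_0\},\qquad K=|\mathcal S|,\qquad M=\lfloor M_d/d^2\rfloor,\qquad w=1-2/d.$$
Write $\ell_{\bm z}=\sum_{S\in\mathcal S}z_S\phi_S$ and $H_{\bm z}=L_{\bm z}-1-\ell_{\bm z}=\sum_{|S|>k_0}z_S\phi_S$. Let $\bm\xi_1,\dots,\bm\xi_M$ be independent and uniform on $\{-1,1\}^d$, and define
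$$c_i=1+\frac wM\sum_{l=1}^iH_{\bm\xi_l},\qquad0\le i\le M.$$
Finally, put
$$\chi_j=\frac{(1+s)^j+(1-s)^j}2,\qquad\mu_2=\sum_{k>k_0}\binom dks^{2k},\qquad\mu_j=\chi_j^d\quad(j\ge3).$$

\begin{lemma}\label{lem:lower}
Assume that $dK=o(\sqrt M)$.
\begin{enumerate}[label=(\alph*)]
\item With probability tending to one, $c_M$ is the density of a copula in $\mathcal C_d(\eps)$.
\item Let $\eta=2n/M$. If also $dK=o(n)$ and
\begin{equation}\label{eq:master}
M\sum_{j\ge2}\min\bigl\{\eta^j,\ (d\eta/M)^{j/2}\sqrt{\mu_j}\bigr\}\to0,
\end{equation}
then $\mathcal R_{n,d}\to1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Call $i\in\{1,\dots,M\}$ \emph{bad} if $\sum_{S\in\mathcal S}|\sum_{l\le i}\xi_{l,S}|>M/d$. By Doob's inequality, $\E\max_i|\sum_{l\le i}\xi_{l,S}|\le2\sqrt M$ for each $S\in\mathcal S$. So a bad index exists with probability at most $2dK/\sqrt M\to0$.

Suppose that there is none, and write $\bar\xi_S=M^{-1}\sum_l\xi_{l,S}$. Then
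$$f(\bm z)=\frac wM\sum_{l=1}^M\mathbf 1\{\bm z=\bm\xi_l\}+2^{-d}\Bigl(1-w-w\sum_{S\in\mathcal S}\bar\xi_Sz_S\Bigr)$$
is a probability mass function, since the last bracket is nonnegative. Its moments are $\theta_S=0$ for $S\in\mathcal S$ and $\theta_S=w\bar\xi_S$ for $|S|>k_0$. Hence $c_M$ is the density of a copula in $\mathcal C_d$, and $c_M\ge(w/M)\sum_lL_{\bm\xi_l}$.

By Markov's inequality, $A=\bigcup_l\{L_{\bm\xi_l}>dM\}$ has volume at most $1/d$. By \eqref{eq:BE}, for large $d$,
$$\int_A(c_M-1)\ge w\psi_d(dM)-1/d\ge w(\eps+d^{-1/2})-1/d\ge\eps.$$

(b) Let $\mathsf P(f)$ denote the law of a Poisson process on $[0,1]^d$ with intensity $f$. A Poisson variable with mean $2n$ is at least $n$ with probability tending to one. It therefore suffices to prove the bound when one observes a process with law $\mathsf P(2nc)$.

Let $J$ be the first bad index, with $J=M$ if there is none. Put $\nu=2n/d$ and $b=wd/M$. For large $d$, we have $K\le\nu$, and $1+bH_{\bm z}\ge0$ because $H_{\bm z}\ge-1-K$. The event $\{J\ge i\}$ is determined by $\bm\xi_1,\dots,\bm\xi_{i-1}$, and on it $c_{i-1}\ge1-w-1/d=1/d$. On this event,
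$$2nc_{i-1}=(2nc_{i-1}-\nu)+\nu,\qquad2nc_i=(2nc_{i-1}-\nu)+\nu(1+bH_{\bm\xi_i})$$
are sums of nonnegative intensities. In particular, $c_J$ is always a density.

Superposing an independent process cannot increase total variation. Conditioning on $\bm\xi_1,\dots,\bm\xi_{i-1}$, and then summing over $i$, we obtain
\begin{equation}\label{eq:hybrid}
\TV\bigl(\E\mathsf P(2nc_J),\mathsf P(2n)\bigr)\le M\delta,\qquad\delta=\TV\bigl(\E\mathsf P(\nu(1+bH_{\bm\xi})),\mathsf P(\nu)\bigr),
\end{equation}
where $\bm\xi$ is uniform on $\{-1,1\}^d$. By (a), every test has risk at least $1-M\delta-o(1)$. It remains to show that $M\delta\to0$.

Let $\mathcal X$ have law $\mathsf P(\nu)$. For a bounded function $F$ with $\int F=0$, define
$$\sigma_j(F)=\sum_{A\subseteq\mathcal X,\,|A|=j}\ \prod_{\bm x\in A}F(\bm x).$$
The density of $\mathsf P(\nu(1+bH_{\bm z}))$ with respect to $\mathsf P(\nu)$ is $\sum_{j\ge0}b^j\sigma_j(H_{\bm z})$. Let $\bar\sigma_j=2^{-d}\sum_{\bm z}\sigma_j(H_{\bm z})$. Then $\bar\sigma_0=1$ and $\bar\sigma_1=0$, so
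$$\delta\le\frac12\sum_{j\ge2}b^j\,\E|\bar\sigma_j|.$$
We bound each term in two ways.

For two such functions $F$ and $F'$, compare coefficients in the identity
$$\E\prod_{\bm x\in\mathcal X}(1+tF(\bm x))(1+t'F'(\bm x))=\exp\Bigl(\nu tt'\int FF'\Bigr).$$
This gives
\begin{equation}\label{eq:chaos}
\E[\sigma_j(F)\sigma_j(F')]=\frac1{j!}\Bigl(\nu\int FF'\Bigr)^j.
\end{equation}
Now $\int H_{\bm z}H_{\bm z'}=\sum_{|S|>k_0}s^{|S|}z_Sz'_S$. The average of its $j$th power over $\bm z$ and $\bm z'$ is the sum of $s^{|S_1|+\dots+|S_j|}$ over sets of size greater than $k_0$ with $S_1\triangle\cdots\triangle S_j=\emptyset$. For $j=2$, this is $\mu_2$. Without the restriction on sizes, the sum factorizes over coordinates and equals $\chi_j^d$. Since $\nu b^2\le d\eta/M$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:L2}
b^j\,\E|\bar\sigma_j|\le(d\eta/M)^{j/2}\sqrt{\mu_j}.
\end{equation}

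For the second bound, write $H_{\bm z}=(L_{\bm z}-1)-\ell_{\bm z}$. Expand $\sigma_j(H_{\bm z})$ according to the $a$ points at which the first term is used. The multivariate Mecke formula \cite[Theorem 4.4]{lp} states that, for $\Psi\ge0$,
$$\E\sum_{A\subseteq\mathcal X,\,|A|=a}\Psi(A,\mathcal X\setminus A)=\frac{\nu^a}{a!}\int\E\Psi(\{\bm x_1,\dots,\bm x_a\},\mathcal X)\d\bm x_1\cdots\d\bm x_a.$$
We have $\|L_{\bm z}-1\|_1\le2$ and $\|\ell_{\bm z}\|_2^2\le K\le\nu$. Using \eqref{eq:chaos} for $\ell_{\bm z}$, we find
$$\E|\sigma_j(H_{\bm z})|\le\sum_{a=0}^j\frac{(2\nu)^a}{a!}\,\E|\sigma_{j-a}(\ell_{\bm z})|\le\sum_{a=0}^j\frac{(2\nu)^a}{a!}\,\nu^{j-a}\le e^2\nu^j.$$
Since $\nu b\le\eta$, this gives $b^j\,\E|\bar\sigma_j|\le e^2\eta^j$. Together with \eqref{eq:L2} and \eqref{eq:master}, it proves that $M\delta\to0$.
\end{proof}

\begin{remark}\label{rem:loworder}
For the FGM kernel, take $k_0=\lfloor d/60\rfloor$. Then $K\le e^{dh(1/60)}$ and $h(1/60)<0.085<\MI/2$, so part (a) applies. For every $\eps<1$ and all large $d$, the class $\mathcal C_d(\eps)$ thus contains a copula whose margins of dimension at most $d/60$ are all independence copulas.
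\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
The minimax risk is nonincreasing in $n$, so we may take $n=\lfloor d^{-4}N_d\rfloor$. Let $k_0=1$, so that $K=d$. By \eqref{eq:Ibounds}, both $M$ and $n$ grow exponentially. It remains to check \eqref{eq:master}. For large $d$, we have $\eta\le3/(d^2q)$.

A subset of $[j]$ of size $2l$ is determined by any one of its partitions into $l$ pairs. Hence
$$\chi_j=\sum_l\binom j{2l}s^{2l}\le(1+s^2)^{j(j-1)/2},$$
and so $\sqrt{\mu_j}\le q^{j(j-1)/2}$ for all $j\ge2$. If $q^j\ge M$, then $M\eta^j\le(3/d^2)^j$. If $q^j<M$, then
$$M(d\eta/M)^{j/2}\sqrt{\mu_j}\le(3/d)^{j/2}(q^j/M)^{(j-2)/2}\le(3/d)^{j/2}.$$
The left side of \eqref{eq:master} is therefore $O(1/d)$, and Lemma \ref{lem:lower} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:other}(ii)]
Let $\gamma=4s^2/9$, $n=\lfloor e^{d(\MI-\gamma)}\rfloor$ and $k_0=\lfloor3s^2d\rfloor$. Then $M=e^{d\MI+o(d)}$, $\eta=e^{-d\gamma+o(d)}$ and $K\le e^{dh(3s^2)}$. For $s\le1/200$,
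$$h(3s^2)\le3s^2\log\frac e{3s^2}<\frac s4\le\frac\MI2<\MI-\gamma.$$
So $dK=o(\sqrt M)$ and $dK=o(n)$. We check \eqref{eq:master} in three ranges of $j$.

For $k>k_0$, we have $\binom dks^{2k}\le(eds^2/k)^k\le(e/3)^k$. Thus $\mu_2$ is bounded, and the term $j=2$ is $O(d\eta)\to0$. The terms with $j>\MI/\gamma$ sum to at most $M\sum_{j>\MI/\gamma}\eta^j$, which also tends to zero.

There remain finitely many $j$, with $3\le j\le\MI/\gamma$. Since $\chi_j\le\cosh(js)$, the $j$th term is at most $\exp\{dF(j)/2+o(d)\}$, where
$$F(x)=\log\cosh(xs)-(x-2)\MI.$$
As $F$ is convex, it suffices to show that $F(3)<0$ and $F(\MI/\gamma)<0$. First, $F(3)\le9s^2/2-s/2<0$. Next, put $y=s\MI/\gamma$, so that $y\ge9/8$ and $\MI^2/\gamma=4y^2/9$. The function $y^{-2}\log\cosh y$ decreases on $(0,\infty)$, because $y^{-1}\tanh y$ does. Since $\log\cosh1<0.434$,
$$F(\MI/\gamma)\le(0.434-4/9)y^2+2\MI\le-0.01+2s\log2<0.$$
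Lemma \ref{lem:lower} now gives the result.
\end{proof}

\begin{thebibliography}{99}

\bibitem{abl} A. Ashikhmin, A. Barg and S. Litsyn. Estimates of the distance distribution of codes and designs. \emph{IEEE Trans. Inform. Theory} 47 (2001), 1050--1061.

\bibitem{bassalygo} L. A. Bassalygo. New upper bounds for error correcting codes. \emph{Problemy Peredachi Informatsii} 1(4) (1965), 41--44.

\bibitem{bd} C. B. Bell and K. A. Doksum. Some new distribution-free statistics. \emph{Ann. Math. Statist.} 36 (1965), 203--214.

\bibitem{bks} T. B. Berrett, I. Kontoyiannis and R. J. Samworth. Optimal rates for independence testing via U-statistic permutation tests. \emph{Ann. Statist.} 49 (2021), 2457--2490.

\bibitem{bw} C. Blier-Wong. Stochastic representation of Sarmanov copulas. arXiv:2601.09016, 2026.

\bibitem{bcm} C. Blier-Wong, H. Cossette and E. Marceau. Stochastic representation of FGM copulas using multivariate Bernoulli random variables. \emph{Comput. Statist. Data Anal.} 173 (2022), 107506.

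\bibitem{bonami} A. Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier} 20 (1970), 335--402.

\bibitem{bp} A. B\"ucher and C. Pakzad. Testing for independence in high dimensions based on empirical copulas. \emph{Ann. Statist.} 52 (2024), 311--334.

\bibitem{ddrt} T. Debris-Alazard, L. Ducas, N. Resch and J.-P. Tillich. Smoothing codes and lattices: systematic study and new bounds. \emph{IEEE Trans. Inform. Theory} 69 (2023), 6006--6027.

\bibitem{delsarte} P. Delsarte. An algebraic approach to the association schemes of coding theory. \emph{Philips Res. Rep. Suppl.} 10 (1973).

\bibitem{gqr} C. Genest, J.-F. Quessy and B. R\'emillard. Asymptotic local efficiency of Cram\'er--von Mises tests for multivariate independence. \emph{Ann. Statist.} 35 (2007), 166--191.

\bibitem{gretton} A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Sch\"olkopf and A. Smola. A kernel two-sample test. \emph{J. Mach. Learn. Res.} 13 (2012), 723--773.

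\bibitem{hcl} F. Han, S. Chen and H. Liu. Distribution-free tests of independence in high dimensions. \emph{Biometrika} 104 (2017), 813--828.

\bibitem{hv} T. S. Han and S. Verd\'u. Approximation theory of output statistics. \emph{IEEE Trans. Inform. Theory} 39 (1993), 752--772.

\bibitem{hayashi} M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. \emph{IEEE Trans. Inform. Theory} 52 (2006), 1562--1575.

\bibitem{hoeffding} W. Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19 (1948), 293--325.

\bibitem{lp} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2018.

\bibitem{paninski} L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Trans. Inform. Theory} 54 (2008), 4750--4755.

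\bibitem{sarmanov} O. V. Sarmanov. Generalized normal correlation and two-dimensional Fr\'echet classes. \emph{Dokl. Akad. Nauk SSSR} 168 (1966), 32--35.

\bibitem{wh} S. Watanabe and M. Hayashi. Strong converse and second-order asymptotics of channel resolvability. arXiv:1404.5507, 2014.

\end{thebibliography}

\end{document}
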